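# A Short Proof of the Hierarchy Theorems for Positive and Negative Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanazawa and Yoshinaka (2021) classified context-free languages by the numbers of positive and negative contexts that a distributional learner needs to describe each nonterminal, and proved that neither kind of context can make up for a shortage of the other. We give a short proof of this hierarchy. Our witness languages contain $a^*$, and all we need to know about a grammar for them is that some string in $a^*$ can be pumped. The lower bounds also hold when finite unions of descriptions are allowed, and they settle the three cases that were left open for positive contexts.

**Keywords:** distributional learning; finite context property; context-free grammars; pumping

## 1. Introduction

A "dual" distributional learner (Clark and Yoshinaka, 2016) describes a nonterminal by finitely many tests of the form "$uxv \in L$?", where $L$ is the target language and $x$ is the string to be classified. Kanazawa and Yoshinaka (2021) let a description demand up to $k$ positive answers and up to $l$ negative answers. This gives learnable classes $\mathbf{FCP}_r(k,l)$, where $r$ bounds the number of nonterminals on the right-hand side of a production. With $\mathbf{FCP}(k,l)$ denoting the union over all $r$, their main result (their Theorem 5) is that every additional negative context yields new languages:

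$$\mathbf{FCP}_1(1,l) - \bigcup_{k \ge 1} \mathbf{FCP}(k,l-1) \neq \varnothing \qquad (l \ge 1). \tag{1}$$

They also state two companion results (their Theorems 6 and 7), omitting the details of the lower bounds: $\bigcup_{l} \mathbf{FCP}(k-1,l)$ includes neither $\mathbf{FCP}_1(k,1)$ for $k \ge 2$ nor $\mathbf{FCP}(k,0)$ for $k \ge 5$. They ask whether the latter holds for $2 \le k \le 4$. Richer descriptions of nonterminals have been studied since (Kanazawa and Yoshinaka, 2023; Kanazawa, 2023), but we know of no other proof of (1).

The original proof has to find, in an arbitrary grammar for the witness language, a nonterminal that derives strings far from both boundaries of the cone $\{\, a^pb^q \mid p \le q \le 2p \,\}$. This takes a bound on the slopes of pumps, an induction on derivation trees, and a case analysis of how two pumps may overlap. Further estimates then steer a pumped string into a gap between two cones.

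In this paper, we avoid these steps by changing the witness. The distinguished cone becomes $a^*$, where any pump will do. Each of the other cones compares two runs of $a$'s and has its own separator between them, so pumping cannot carry a string from one cone to another. We have no control over the slope of the pump, but it can match at most one cone, so we supply a spare one. A single lemma then gives the lower bounds in (1), in both companion results, and in the open cases.

Several ingredients are due to Kanazawa and Yoshinaka (2021). Disjoint cones, the suffixes that distinguish them, and test strings deep inside a cone come from the proofs of their Theorems 5 and 6. Pumping a string in $a^*$ appears in their Proposition 4, where it places a language outside the whole hierarchy. None of their results is assumed below.

## 2. Preliminaries

We use the definitions of Kanazawa and Yoshinaka (2021). Let $G = (N,\Sigma,P,I)$ be a context-free grammar (CFG), with a set $I$ of initial nonterminals. Write $L(G,A)$ for the set of terminal strings derivable from $A$, and put $L(G) = \bigcup_{A \in I} L(G,A)$. A family $(X_A)_{A \in N}$ of subsets of $\Sigma^*$ is a *sound pre-fixed point* (SPP) of $G$ if

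- $w_0 X_{A_1} w_1 \dots X_{A_n} w_n \subseteq X_{A}$ for each production $A \to w_0 A_1 w_1 \dots A_n w_n$, and
- $X_A \subseteq L(G)$ for each $A \in I$.

For example, $(L(G,A))_{A \in N}$ is an SPP. By induction on derivations, every SPP satisfies

$$L(G,A) \subseteq X_A, \qquad\quad u X_A v \subseteq L(G) \ \text{ whenever } S \Rightarrow_G^* uAv, \tag{2}$$

where $S \in I$ and $u,v \in \Sigma^*$.

Fix $L \subseteq \Sigma^*$. A *context* $(u,v) \in \Sigma^* \times \Sigma^*$ *accepts* $x$ if $uxv \in L$. For a set $C$ of contexts, $C^{\triangleleft}$ consists of the strings accepted by every member of $C$, and $C^{\overline{\triangleleft}}$ of those accepted by none. For $k,m \ge 1$ and $l \ge 0$, let

$$\mathrm{FC}_L(k,l) = \{\, C^{\triangleleft} \cap D^{\overline{\triangleleft}} \mid 1 \le |C| \le k,\ |D| \le l \,\}.$$

The class $\mathbf{FCP}_r(k,l,m)$ contains $L$ if some CFG for $L$, with at most $r$ nonterminals in each right-hand side, has an SPP in which every component is a union of $m$ (not necessarily distinct) sets from $\mathrm{FC}_L(k,l)$. We omit $m$ when it is $1$, and omit $r$ to denote the union over all $r$.

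## 3. A Family of Witness Languages

From now on, $\Sigma = \{a,b,\#\}$. Let

$$K_0 = a^*, \qquad K_i = \{\, a^p b^i a^q \mid 2ip \le q \le (2i+1)p \,\} \quad (i \ge 1),$$

where $p,q \ge 0$. A *tag* is a string in $\{\varepsilon\} \cup \#b^*$. Our witnesses have the form

$$L = K_0W_0 \cup K_1W_1 \cup \dots \cup K_nW_n, \tag{3}$$

where each $W_i$ is a finite set of tags containing $\varepsilon$. A string in $L$ splits uniquely into a *body* in $a^*b^*a^*$ and a tag, and a body with $i$ occurrences of $b$ belongs to $K_i$. In particular, for $0 \le i \le n$, $y \in K_i$, and any tag $w$,

$$yw \in L \iff w \in W_i. \tag{4}$$

For a nonempty tag $w$, the set $\{(\varepsilon,w)\}^{\triangleleft}$ is therefore the union of those $K_i$ for which $w \in W_i$.

Call the sets $K_i$ and $K_0 \cup K_i$ with $i \ge 1$ *basic*.

**Lemma 1** *If $L$ is a finite union of sets $Zw$, where $w$ is a tag and $Z$ is a basic set in $\mathrm{FC}_L(k,l)$, then $L \in \mathbf{FCP}_1(k,l)$.*

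**Proof** Each basic set $Z$ is generated by a single nonterminal $A_Z$. Indeed, the productions $A \to b^i \mid aAa^{2i} \mid aAa^{2i+1}$ generate $K_i$, and together with $A \to \varepsilon \mid a \mid \dots \mid a^{2i}$ they generate $K_0 \cup K_i$. Add an initial nonterminal $S$ with a production $S \to A_Zw$ for each term of the union. The languages of the nonterminals form an SPP, whose components are the sets $Z$ and $L = \{(\varepsilon,\varepsilon)\}^{\triangleleft}$. ■

The next lemma says that tags alone must suffice to tell $K_0$ from all but one of $K_1,\dots,K_n$.

**Lemma 2** *Suppose that the language* (3) *is in $\mathbf{FCP}(k,l,m)$. Then there are sets $U,V$ of tags with $|U| \le k$ and $|V| \le l$ such that the condition*

$$U \subseteq W_i \quad\text{and}\quad V \cap W_i = \varnothing \tag{5}$$

*holds for $i = 0$ and for at most one $i \in \{1,\dots,n\}$.*

**Proof** Take a CFG $G$ and an SPP $(X_B)_{B \in N}$ witnessing $L \in \mathbf{FCP}(k,l,m)$. A smallest derivation tree for a sufficiently long string in $a^* \subseteq L$ repeats a nonterminal $A$ along some path. Thus

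$$S \Rightarrow_G^* a^gAa^h, \qquad A \Rightarrow_G^+ a^sAa^t, \qquad A \Rightarrow_G^* a^e,$$

where $S \in I$ and, by minimality, $s+t > 0$. By (2), $X_A$ contains infinitely many strings in $a^*$. So does one of the $m$ sets whose union is $X_A$, say $Y = C^{\triangleleft} \cap D^{\overline{\triangleleft}}$ with $|C| \le k$ and $|D| \le l$. Again by (2),

$$a^{g+js}\, Y\, a^{jt+h} \subseteq L \qquad \text{for all } j \ge 0. \tag{6}$$

Call a context *plain* if it has the form $(a^p,a^qw)$ with $w$ a tag. Let $U$ and $V$ be the sets of tags of the plain contexts in $C$ and in $D$, respectively. Since $Y$ meets $K_0$, (4) shows that (5) holds for $i = 0$.

**Claim 1** Every context in $C$ is plain.

Let $(u,v) \in C$, so that $ua^jv \in L$ for infinitely many $j \ge 1$. Tags contain no $a$, so $a^j$ lies in the body. If the body contained a $b$, the run of $a$'s on one side of the $b$'s would grow with $j$ while the other stayed fixed. This is impossible, because $2ip \le q \le (2i+1)p$ with $i \ge 1$ bounds each of $p,q$ in terms of the other. This proves Claim 1.

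**Claim 2** If $i \in \{1,\dots,n\}$ satisfies (5), then $Y$ meets $K_i$.

Consider $x = a^{2M}b^ia^{(4i+1)M} \in K_i$ with $M \ge 1$. Only plain contexts can accept $x$: as $x \in a^+b^+a^+$, an occurrence of $x$ in a string of $L$ lies in the body and contains all the $b$'s of the body. For fixed $p,q$,

$$\lim_{M \to \infty} \frac{(4i+1)M+q}{2M+p} = 2i + \frac12 .$$

So we can choose $M$ such that $a^pxa^q \in K_i$ for each of the finitely many plain contexts $(a^p,a^qw)$ in $C \cup D$. By (4), such a context accepts $x$ exactly when $w \in W_i$. By (5) and Claim 1, every context in $C$ accepts $x$ and no context in $D$ does. Hence $x \in Y$, proving Claim 2.

Now let $i \in \{1,\dots,n\}$ satisfy (5), and take $a^pb^ia^q \in Y$. By (6),

$$2i\,(g+js+p) \;\le\; q+jt+h \;\le\; (2i+1)(g+js+p) \qquad \text{for all } j \ge 0.$$

Dividing by $j$ and letting $j \to \infty$ gives $2is \le t \le (2i+1)s$. Since $s+t > 0$, we have $s > 0$ and $t/s \in [2i,2i+1]$. These intervals are pairwise disjoint, so there is at most one such $i$. ■

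## 4. Hierarchy Theorems

It remains to choose the tags. The first theorem implies (1), which concerns $m = 1$.

**Theorem 3** *For every $l \ge 1$, some language in $\mathbf{FCP}_1(1,l)$ lies outside $\mathbf{FCP}(k,l-1,m)$ for all $k,m \ge 1$.*

**Proof** In (3), take $n = l+1$ and

$$W_0 = \{\varepsilon,\#\}, \qquad W_i = W_0 \cup \{\#b^i\} \quad (1 \le i \le n).$$

Then $L = (K_0 \cup K_1)W_0 \cup \bigcup_{i=1}^n K_iW_i$, and

$$\begin{aligned}
K_0 \cup K_1 &= \{(\varepsilon,\#)\}^{\triangleleft} \cap \{(\varepsilon,\#b^2),\dots,(\varepsilon,\#b^{l+1})\}^{\overline{\triangleleft}},\\
K_i &= \{(\varepsilon,\#b^i)\}^{\triangleleft} \qquad (1 \le i \le n).
\end{aligned}$$

So $L \in \mathbf{FCP}_1(1,l)$ by Lemma 1.

Suppose $L \in \mathbf{FCP}(k,l-1,m)$, and take $U,V$ from Lemma 2. We have $U \subseteq W_0 \subseteq W_i$ for all $i$, and $V$ is disjoint from $W_0$. So (5) can fail for $i$ only if $\#b^i \in V$. It fails for at least $l$ values of $i$, contradicting $|V| \le l-1$. ■

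**Theorem 4** *For every $k \ge 2$, some language in $\mathbf{FCP}_1(k,0)$ lies outside $\mathbf{FCP}(k-1,l,m)$ for all $l \ge 0$ and $m \ge 1$.*

**Proof** In (3), take $n = k+1$ and

$$W_0 = \{\varepsilon,\#b,\dots,\#b^n\}, \qquad W_i = W_0 - \{\#b^i\} \quad (1 \le i \le n).$$

Since $W_0 = W_1 \cup \dots \cup W_n$, we have $L = \bigcup_{i=1}^n (K_0 \cup K_i)W_i$. Moreover,

$$K_0 \cup K_i = \{\, (\varepsilon,\#b^j) \mid 1 \le j \le n,\ j \ne i \,\}^{\triangleleft} \qquad (1 \le i \le n).$$

So $L \in \mathbf{FCP}_1(k,0)$ by Lemma 1.

Suppose $L \in \mathbf{FCP}(k-1,l,m)$, and take $U,V$ from Lemma 2. The set $V$ is disjoint from $W_0$, hence from every $W_i$, and $U \subseteq W_0$. So (5) can fail for $i$ only if $\#b^i \in U$. It fails for at least $k$ values of $i$, contradicting $|U| \le k-1$. ■

The class $\mathbf{FCP}_1(k,0)$ is included in both $\mathbf{FCP}_1(k,1)$ and $\mathbf{FCP}(k,0)$. Thus Theorem 4 implies Theorems 6 and 7 of Kanazawa and Yoshinaka (2021), and answers their question about $2 \le k \le 4$ affirmatively.

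## 5. Conclusion

Theorems 3 and 4 determine all inclusions in the two-dimensional hierarchy: $\mathbf{FCP}(k,l) \subseteq \mathbf{FCP}(k',l')$ if and only if $k \le k'$ and $l \le l'$. Every non-inclusion is witnessed by a linear language over three letters, and persists when $\mathbf{FCP}(k',l')$ is enlarged by allowing finite unions.

The lower bounds apply to arbitrary SPPs, whereas the upper bounds use only the languages that the nonterminals actually generate. The separations therefore also hold if the contexts are required to describe those languages exactly, as in the strong finite context property (see Kanazawa and Yoshinaka, 2017).

The proof of Lemma 2 examines just one term of a union, so it gives no bound on $m$. We have not addressed the other question of Kanazawa and Yoshinaka (2021), whether unions enlarge the class of learnable languages.
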